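# One Trajectory Is Not Enough for Optimism: Lower Bounds and a Repair for Recursive Preference Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Recursive Trajectory-based Preference Q-Learning* (RTPQ; Mao et al., 2026) explores by choosing the value function under which the previous trajectory looks worst. Its stated regret is of order $\sqrt T$, with logarithmic dependence on the size $N$ of the value class. We show that this guarantee fails under random transitions, and we determine what replaces it. For a fixed link, a constant horizon of at least two, and polylogarithmic values of the other complexity parameters, the worst-case regret of RTPQ is $\widetilde\Theta(\min\{T,(NT)^{2/3}\})$. Five states and five value functions already force $T^{2/3}$. With the full linear classes, RTPQ has linear regret on a two-step linear MDP of dimension $O(\log T)$.

We then let the selection rule use $m$ past trajectories, chosen and weighted arbitrarily. In the worst case it still loses $\widetilde\Omega(T\min\{1,\log N/m\})$. Under exact realizability and completeness, a sliding window matches this term at constant horizon and otherwise attains the rate stated for RTPQ. When all complexity parameters are polylogarithmic, about $\sqrt T$ trajectories are therefore necessary and sufficient. The lower bounds concern this family of algorithms, not all learners.

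## 1. Introduction

In preference-based reinforcement learning (PbRL), comparisons identify returns only up to an additive constant. An optimistic learner must therefore measure predicted value against a baseline. Mao et al. (2026) propose an economical one: the trajectory collected in the previous round. Their algorithm, RTPQ, selects the plausible value function that assigns this trajectory the largest total suboptimality. They state a $\sqrt T$ regret bound in terms of the *dual episodic eluder dimension* (DEED), and specialize it to $\widetilde O(dH\sqrt T\max\{H^{3/2},1/\kappa\})$ for linear MDPs.

A single trajectory is a noisy baseline, and the selected function can fit that noise. This leads to the question:

*How many trajectories does trajectory-level optimism need?*

We answer it with matching bounds at constant horizon.

- **The rate with one trajectory.** With at most $N$ value functions, RTPQ can incur regret $\Omega(\min\{T,(NT)^{2/3}\})$ while the DEED is $O(\log N\log T)$ (Theorem 3.2). This rate is tight (Theorem 4.1). Both the exponent of $T$ and the dependence on $N$ differ from those in Theorem 4.1 of Mao et al.
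- **Linear MDPs.** With the linear classes of that paper, RTPQ has linear regret for $e^{\Omega(d)}$ rounds, for every confidence threshold $\beta\ge1$ and every way of breaking ties (Theorem 3.3). This refutes its Proposition 4.2.
- **Any $m$ trajectories.** No way of choosing and weighting $m$ past trajectories avoids a worst-case loss of $\widetilde\Omega(T\min\{1,\log N/m\})$ (Theorem 3.5).
- **A repair.** Under exact realizability and completeness, averaging over the last $m$ trajectories gives the rate stated for RTPQ plus $\widetilde O(H^2T\log N/m)$ (Theorem 4.2).
- **A moving baseline helps.** Using $m$ fresh trajectories of a fixed reference policy can cost $\Omega(T/\sqrt m)$ (Proposition 3.6). The recursive baseline of Mao et al. thus gives a quadratic saving once it is averaged.

### 1.1. Related Works

The closest work is Mao et al. (2026). We use its model, its estimators, its complexity measure and its idea of a moving baseline.

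Chen et al. (2025) subtract from the optimistic value an average over all reference trajectories collected so far, and obtain guarantees under coverability. They also show that fitting the reward separately from the value function can trap a learner. Our obstruction is different, since most of our examples have a known return function. Xie et al. (2024) sum an exploration bonus over reference trajectories in MDPs with deterministic transitions. Wu and Sun (2024) use the previous policy as a comparator and explore by randomization. They obtain $\sqrt T$ regret in linear MDPs, so the failure shown here belongs to the algorithm and not to the problem.

Our upper bounds follow the confidence-set method of Russo and Van Roy (2013) and Jin et al. (2021). Nearly orthogonal features are a standard device in lower bounds (Du et al., 2020; Wang et al., 2021). Theorem 3.3 resembles in form the result of Hamidi and Bayati (2020) that linear Thompson sampling without inflation can fail for exponentially many rounds.

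## 2. Preliminaries

**MDPs** An MDP has horizon $H$, a fixed initial state $s_1$, and mean rewards $r_h\in[0,1]$. The return of a trajectory $\mathcal T=(s_h,a_h)_{h\le H}$ is $R^\star(\mathcal T)=\sum_hr_h(s_h,a_h)$. We write $\mathbb E_\pi$ for expectation over a fresh trajectory of $\pi$, and $J(\pi)=\mathbb E_\pi R^\star$.

For a value function $Q$, let $V_h^Q(s)=\max_aQ_h(s,a)$ and $V^Q_{H+1}=0$. Let $\pi_Q$ be a greedy policy, and let $(P^\star Q)_h(s,a)=\mathbb E[V^Q_{h+1}(s')\mid s,a]$. The *gap* and the *residual* of $Q$ along $\mathcal T$ are
$$
\Gamma_Q(\mathcal T)=\sum_h\big[V_h^Q(s_h)-Q_h(s_h,a_h)\big],\qquad
\mathcal E_Q(\mathcal T)=\sum_h(Q-r-P^\star Q)_h(s_h,a_h).
$$

**PbRL** In each of $T\ge2$ rounds the learner executes a policy $\pi^t$ and observes $\mathcal T^t$. It may compare $\mathcal T^t$ with one earlier trajectory $\mathcal T'$, and then receives a Bernoulli label with mean $p(R^\star(\mathcal T^t),R^\star(\mathcal T'))$. Its regret is $\mathrm{Regret}_T=\sum_t(J^\star-J(\pi^t))$.

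**Assumption 2.1** (Link). The link $p$ is known. For $R_1,\dots,R_4\in[0,H]$ and $x=|(R_1-R_2)-(R_3-R_4)|$, it satisfies $\kappa x\le|p(R_1,R_2)-p(R_3,R_4)|\le\kappa'x$.

Since $p$ takes values in $[0,1]$, this forces $\kappa\le1/(2H)$.

**Function Approximation** The learner has a value class $\mathcal Q$, a backup class $\widetilde{\mathcal Q}$ and a return class $\mathcal R$.

**Assumption 2.2** (Realizability and completeness). The three classes take values in $[0,H]$. Moreover $Q^\star\in\mathcal Q$, $R^\star\in\mathcal R$, and $P^\star Q\in\widetilde{\mathcal Q}$ for every $Q\in\mathcal Q$.

Under this assumption $0\le\Gamma_Q\le H^2$, and any two values of $\mathcal E_Q$ differ by at most $3H^2$.

**Definition 2.3** (DEED; Mao et al., 2026). Let $\mathcal G$ consist of the functions $\mathcal T\mapsto\sum_h(Q-Q')_h(s_h,a_h)$ with $Q\in\mathcal Q$ and $Q'\in r+P^\star\mathcal Q$. Then
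$$
\mathrm{deed}_T(\mathcal Q;\lambda)=\sup_{\mathcal T^0,\dots,\mathcal T^T}\sum_{t=1}^T\sup_{g\in\mathcal G}\frac{(g(\mathcal T^t)-g(\mathcal T^{t-1}))^2}{\lambda+\sum_{i=1}^{t-1}(g(\mathcal T^i)-g(\mathcal T^{i-1}))^2}.
$$

This quantity is nonincreasing in $\lambda$. Splitting a sequence in half shows that $\mathrm{deed}_{2T}\le2\,\mathrm{deed}_T$.

**RTPQ** Round 1 executes the greedy policy of an arbitrary $Q^1\in\mathcal Q$. In round $t\ge2$, two least-squares fits are computed from the earlier rounds:

- $\widehat R_t\in\mathcal R$ fits the preference labels through the link.
- For each $Q$, the function $\mathcal B^tQ\in\widetilde{\mathcal Q}$ fits the targets $V^Q_{h+1}(s^i_{h+1})$ at the points $(s^i_h,a^i_h)$.

The fitted residual is $\widehat{\mathcal E}^t_Q(\mathcal T)=\sum_h(Q-\mathcal B^tQ)_h(s_h,a_h)-\widehat R_t(\mathcal T)$. RTPQ sets
$$
\widehat{\mathcal Q}_t=\Big\{Q:\sum_{i=2}^{t-1}\big(\widehat{\mathcal E}^t_Q(\mathcal T^i)-\widehat{\mathcal E}^t_Q(\mathcal T^{i-1})\big)^2\le\beta\Big\},\qquad
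Q^t\in\arg\max_{Q\in\widehat{\mathcal Q}_t}\Gamma_Q(\mathcal T^{t-1}).
$$
It executes $\pi_{Q^t}$ and compares $\mathcal T^t$ with $\mathcal T^{t-1}$.

*Remark 2.4.* Equation (17) of Mao et al. prints the return difference with the opposite sign. We read this as a misprint, since otherwise $Q^\star$ would not have small loss.

Throughout, $c$ and $C$ are positive absolute constants, and optimizers are assumed to exist.

## 3. Challenges in Trajectory-Level Optimism

This section explains the obstruction and states the lower bounds. The proofs are in Sections A and C.

### 3.1. Selection on the Previous Trajectory

Let $M_Q(\mathcal T)=\sum_h[V^Q_{h+1}(s_{h+1})-(P^\star Q)_h(s_h,a_h)]$ be the transition noise. Telescoping gives
$$
\Gamma_Q=V_1^Q(s_1)-R^\star-\mathcal E_Q+M_Q .
$$
For a fixed $Q$, the noise has mean zero under every policy, and $\mathbb E_{\pi_Q}\Gamma_Q=0$. Taking expectations under two policies yields the following identity.

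**Lemma 3.1.** *For every $Q$ and every policy $\pi$,*
$$
\mathbb E_\pi\Gamma_Q=J(\pi_Q)-J(\pi)+\mathbb E_{\pi_Q}\mathcal E_Q-\mathbb E_\pi\mathcal E_Q.\tag{1}
$$
*In particular, $\mathbb E_\pi\Gamma_{Q^\star}=J^\star-J(\pi)$.*

Maximizing the *expected* gap is therefore a valid form of optimism. RTPQ maximizes one sample of the gap, which also rewards a large $M_Q(\mathcal T^{t-1})$.

In bounding their term T1, Mao et al. apply a martingale inequality (their Lemma A.5) to a sum that includes $\sum_tM_{Q^t}(\mathcal T^{t-1})$. The inequality requires the function to be fixed before the trajectory is drawn, whereas $Q^t$ is chosen afterwards. The sum vanishes when transitions are deterministic. In general the step cannot be repaired.

**Theorem 3.2** (One trajectory). *Fix any link satisfying Assumption 2.1, and let $N\ge5$, $T\ge2$ and $\beta\ge4$. There is an instance with $H=2$ that satisfies Assumption 2.2, with*
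$$
|\mathcal Q|,|\widetilde{\mathcal Q}|\le N,\qquad|\mathcal R|=1,\qquad\mathrm{deed}_T(\mathcal Q;1)\le C\log N\log T,
$$
*on which RTPQ has*
$$
\mathrm{Regret}_T\ge\tfrac1{64}\min\{T,\ \beta^{1/3}(NT)^{2/3}\}
$$
*with probability at least $1/2$. This holds for every threshold at least $\beta$, every initial function and every tie-breaking rule. For $N=5$ the MDP has five states.*

The instance has two symmetric branches, each with rare states where an untried action is better. After visiting a rare state, RTPQ selects a function that is optimistic about exactly that state. This function slightly prefers the *other* branch, so its optimistic claim is never tested.

If rare states have total probability $\rho$, the learner switches branches about $\rho T$ times. Each switch reveals a residual of order $\rho/N$. No function is eliminated while $\rho^3T/N^2\lesssim\beta$, and each round costs regret of order $\rho$.

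The failure also occurs with the standard linear classes, which are recalled in Section C.

**Theorem 3.3** (Linear MDPs). *Let $p(R,R')=\frac12+\frac14(R-R')$. For every $d\ge C$ there is a $d$-dimensional linear MDP with $H=2$ and at most two actions per state on which RTPQ, run with the linear classes, has*
$$
\mathbb E\,\mathrm{Regret}_T\ge c\min\{T,e^{cd}\}\qquad\text{for all }T\ge C .
$$
*This holds for every $\beta\ge1$, every initial function and every tie-breaking rule. It holds whether or not the classes are restricted to values in $[0,H]$.*

### 3.2. Several Trajectories

One might hope to fix the rule with a few carefully chosen trajectories.

**Definition 3.4.** In every round $t\ge2$, an *$m$-trajectory rule* chooses, by any method, at most $m$ earlier trajectories and probability weights on them. It executes the greedy policy of a maximizer of the weighted gap over a set $\widehat{\mathcal Q}_t\subseteq\mathcal Q$. This set must contain every $Q$ whose fitted residual is constant on the trajectories collected so far. The comparisons are unrestricted.

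The requirement on $\widehat{\mathcal Q}_t$ holds for every confidence set that bounds a weighted sum of squared residual differences between collected trajectories.

**Theorem 3.5** (Any $m$ trajectories). *For all integers $k,m\ge1$ and $T\ge2$ there is an instance with $H=2$ that satisfies Assumption 2.2, with*
$$
\log|\mathcal Q|,\log|\widetilde{\mathcal Q}|\le Ck\log(kT),\qquad|\mathcal R|=1,\qquad\mathrm{deed}_T(\mathcal Q;1)\le Ck^2\log^2(kT),
$$
*on which every $m$-trajectory rule, started from any $Q^1\ne Q^\star$, has*
$$
\mathbb E\,\mathrm{Regret}_T\ge\tfrac{T}{64}\min\{1,k/m\}.
$$

For $k=1$ all complexity parameters are polylogarithmic. Regret $\widetilde O(\sqrt T)$ then requires $m=\widetilde\Omega(\sqrt T)$.

### 3.3. Fixed Reference Policies

Earlier methods take their baseline from a fixed policy. A *reference rule* is as in Definition 3.4, except that each round it averages over $m$ fresh trajectories of a given policy $\pi_{\rm ref}$. These count as collected trajectories but incur no regret.

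**Proposition 3.6.** *For all $m\ge1$ and $T\ge2$ there are a policy $\pi_{\rm ref}$ and an instance with $H=2$ that satisfies Assumption 2.2, with $|\mathcal Q|\le C\log T$, $|\widetilde{\mathcal Q}|=|\mathcal R|=1$ and $\mathrm{deed}_T(\mathcal Q;1)\le C\log^2T$, on which every reference rule started from any $Q^1\ne Q^\star$ has $\mathbb E\,\mathrm{Regret}_T\ge T/(20\sqrt m)$.*

## 4. Algorithm

Algorithm 1 replaces the previous trajectory by a window of length $m\le T$. For $t\ge2$ let
$$
W_t=\{\max(1,t-m),\dots,t-1\},\qquad m_t=|W_t|.
$$
For a function $f$ on trajectories, define the seminorm
$$
\|f\|_t^2=\sum_{i=2}^{t-1}\frac1{m_i}\sum_{j\in W_i}\big(f(\mathcal T^i)-f(\mathcal T^j)\big)^2 .
$$

---

**Algorithm 1** RTPQ$(m)$

1. Execute $\pi_{Q^1}$ for any $Q^1\in\mathcal Q$. For $t=2,\dots,T$, repeat lines 2–5.
2. Fit $\widehat R_t$ and $\mathcal B^t$, and set $\widehat{\mathcal Q}_t=\{Q:\|\widehat{\mathcal E}^t_Q\|_t^2\le\beta\}$.
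3. Choose $Q^t\in\arg\max_{Q\in\widehat{\mathcal Q}_t}\sum_{i\in W_t}\Gamma_Q(\mathcal T^i)$.
4. Execute $\pi^t=\pi_{Q^t}$ and collect $\mathcal T^t$.
5. Draw $j(t)$ uniformly from $W_t$ and compare $\mathcal T^t$ with $\mathcal T^{j(t)}$.

---

For $m=1$ this is exactly RTPQ.

**Line 3** Gaps are nonnegative, so their window averages concentrate multiplicatively, up to an additive error of order $\log N/m$. The expected gap of $Q^\star$ over the window is the learner's own recent regret. The multiplicative error can therefore be absorbed into the regret. This is why a moving baseline pays $1/m$ where a fixed one can pay $1/\sqrt m$.

**Lines 2 and 5** The loss and the comparisons use the same window as the selection rule. The compared trajectories are no longer consecutive, but the original DEED still controls them (Lemma B.3).

Let $\iota=\log(2HT)$. For a class $\mathcal F$, let $n_{\mathcal F}$ be $\iota$ plus the logarithm of its sup-norm covering number at scale $1/((1+\kappa')H^2T)$. We require
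$$
\beta\ge C\iota\big(H^3(n_{\mathcal Q}+n_{\widetilde{\mathcal Q}})+\kappa^{-2}n_{\mathcal R}\big)+H^4,\tag{2}
$$
and write $D=\max\{1,\mathrm{deed}_T(\mathcal Q;\beta)\}$.

**Theorem 4.1** (Regret of RTPQ). *Suppose Assumptions 2.1 and 2.2 and condition (2) hold, and $|\mathcal Q|\le N$. Then RTPQ satisfies*
$$
\mathbb E\,\mathrm{Regret}_T\le C(\iota^2H^2\beta D)^{1/3}(NT)^{2/3}.
$$

This matches Theorem 3.2 in $N$, $T$ and $\beta$ up to logarithmic factors.

**Theorem 4.2** (Regret with a window). *Suppose Assumptions 2.1 and 2.2 and condition (2) hold. Then RTPQ$(m)$ satisfies*
$$
\mathbb E\,\mathrm{Regret}_T\le C\iota\sqrt{\beta DT}+C\iota^2H^2n_{\mathcal Q}\,\frac Tm .
$$

The first term is the leading term stated by Mao et al., up to logarithms and the summand $H^4$ in (2). The second matches Theorem 3.5 at constant horizon, up to logarithms. It is dominated by the first, again up to logarithms, once $m\ge\sqrt{Hn_{\mathcal Q}T}$.

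**Proposition 4.3** (Linear MDPs). *Consider a linear MDP under Assumption 2.1, with the linear classes restricted to values in $[0,H]$. Let $T\ge H$ and $m=\lceil\sqrt{HT}\rceil$, and take equality in (2). Then RTPQ$(m)$ has expected regret $\widetilde O(dH\sqrt T\max\{H^{3/2},1/\kappa\})$.*

## 5. Limitations and Future Directions

First, the lower bounds apply to algorithms that maximize empirical gaps. They do not restrict randomized exploration or rules that subtract an estimate of the transition noise. In particular, Theorem 4.2 confirms that a small DEED suffices for $\sqrt T$ regret.

Second, our examples have horizon two and extend to longer horizons by padding. We do not determine the optimal power of $H$ in the term $T/m$, or the optimal power of $D$ in Theorem 4.1.

Third, the upper bounds are in expectation and assume exact realizability and completeness. Like RTPQ, Algorithm 1 relies on optimization oracles.

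# A. Proofs for Section 3

## A.1. Helper Lemmas

For $0<\eta<1$ there are $K$ unit vectors in dimension $O(\eta^{-2}\log 2K)$ whose pairwise inner products are at most $\eta$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

**Lemma A.1.** *Let $\lambda,c_0\ge1$. Suppose every $g\in\mathcal G$ has the form $g=\langle\theta_g,\Phi(\cdot)\rangle$ in $\mathbb R^q$, with $\|\theta_g\|,\|\Phi\|\le B$. Suppose also that $(g(\mathcal T)-g(\mathcal T'))^2\le c_0\lambda$ for all $g,\mathcal T,\mathcal T'$. Then $\mathrm{deed}_T(\mathcal Q;\lambda)\le2c_0q\log(1+4TB^4)$.*

*Proof.* Put $x_t=\Phi(\mathcal T^t)-\Phi(\mathcal T^{t-1})$ and $\Sigma_t=\lambda B^{-2}I+\sum_{i<t}x_ix_i^\top$. The denominator in Definition 2.3 is at least $\theta_g^\top\Sigma_t\theta_g$. By Cauchy–Schwarz, the $t$-th term is at most $c_0\min\{1,x_t^\top\Sigma_t^{-1}x_t\}$.

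The elliptical potential lemma (Abbasi-Yadkori et al., 2011) bounds the sum of these minima by $2\log(\det\Sigma_{T+1}/\det\Sigma_1)$. This is at most $2q\log(1+4TB^4)$. ∎

In this section we always take $\mathcal R=\{R^\star\}$ and $\widetilde{\mathcal Q}=P^\star\mathcal Q$. The class $\mathcal Q$ consists of $Q^\star$ and some *decoys* with values in $[0,1]$. Assumption 2.2 therefore holds, and every backup vanishes at step 2.

## A.2. Proof of Theorem 3.2

**The instance.** Set
$$
K=\lfloor(N-1)/4\rfloor\ge N/8,\qquad\rho=\min\{1,(\beta K^2/T)^{1/3}\},\qquad\epsilon=\rho/(20KT).
$$
Let $Z$ be a set of $K$ unit vectors with pairwise inner products at most $1/4$ in absolute value.

At $s_1$ the learner chooses a branch $b'\in\{+,-\}$ and receives no reward. The next state is $(b',z)$. Here $z$ is the zero vector with probability $1-\rho$, and is otherwise uniform on $Z$.

The actions at step 2 are $+$, $-$ and $\star$. Actions $\pm$ have reward $1/2$. Action $\star$ has reward $5/8$ if $z\ne0$ and $1/4$ if $z=0$. Both branches thus have optimal value $1/2+\rho/8$.

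For $b,e\in\{+,-\}$ and $u\in Z$, define the decoy $Q=Q^{b,e,u}$ by
$$
\begin{aligned}
Q_1(s_1,b')&=\tfrac12+\epsilon\mathbf 1\{b'=b\},\\
Q_2((b',z),a)&=\tfrac12+2\epsilon\mathbf 1\{b'=b,\ a=e\}\qquad(a\ne\star),\\
Q_2((b',z),\star)&=\tfrac14+\tfrac12\mathbf 1\{b'\ne b\}\langle u,z\rangle .
\end{aligned}
$$
Then $|\mathcal Q|=4K+1\le N$. The greedy policy of this decoy enters branch $b$ and plays $e$, so its regret is $\rho/8$. Its backup is
$$
(P^\star Q)_1(s_1,b')=\tfrac12+2\epsilon\mathbf 1\{b'=b\}+\tfrac{\rho}{4K}\mathbf 1\{b'\ne b\}.\tag{3}
$$

All these functions are linear, with coefficient vectors of bounded norm, in a constant number of indicators and the two vectors $z\mathbf 1\{b'=\pm,\ a=\star\}$. Lemma A.1 with $q=O(\log N)$ gives the DEED bound.

**The selection rule.** On a trajectory $(b',z,a)$ with $a\ne\star$,
$$
\Gamma_{Q^\star}=\tfrac18\mathbf 1\{z\ne0\},\qquad
\Gamma_{Q^{b,e,u}}=\begin{cases}2\epsilon\mathbf 1\{a\ne e\},&b=b',\\ \epsilon+\frac14\mathbf 1\{z=u\},&b\ne b'.\end{cases}
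$$
If $z=0$, every maximizer over $\mathcal Q$ is a decoy that stays in branch $b'$. If $z\neq0$, every maximizer is a decoy that switches branch. If $\mathcal T^1$ was generated by $Q^\star$, then $\Gamma_{Q^\star}(\mathcal T^1)=0$ while some decoy has gap at least $\epsilon$.

As long as no function has been eliminated, every $Q^t$ with $t\ge2$ is therefore a decoy. After the first pair of rounds, the branch changes only following a round with $z\ne0$.

**No function is eliminated.** Fix $Q\in\mathcal Q$ and any fitted backup in $\widetilde{\mathcal Q}$. On trajectories that avoid $\star$, we have $Q_2-r_2\in[0,2\epsilon]$. By (3), the fitted residuals of two such trajectories differ by at most:

- $2\epsilon$ if they use the same branch;
- $5\epsilon+\rho/(4K)\le\rho/(2K)$ if they use different branches.

Only $\mathcal T^1$ may contain $\star$. Since $|Q_2-r_2|\le1/2$ everywhere, the pair $(\mathcal T^1,\mathcal T^2)$ contributes at most 1 to the loss.

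Let $X$ be the number of rounds with $z\ne0$. It is binomial with mean $\rho T$, so $X\le2\rho T$ with probability at least $1/2$. On this event, induction on $t$ shows that every loss is at most
$$
1+4\epsilon^2T+\frac{X\rho^2}{4K^2}\le2+\frac{\rho^3T}{2K^2}\le2+\frac\beta2\le\beta .
$$
Hence $\widehat{\mathcal Q}_t=\mathcal Q$ throughout, and the regret is at least $(T-1)\rho/8\ge\rho T/16$. Finally, $\rho T\ge\frac14\min\{T,\beta^{1/3}(NT)^{2/3}\}$. ∎

## A.3. Proof of Theorem 3.5

Let $Z$ be a set of $2kT$ unit vectors with pairwise inner products at most $1/(4k)$ in absolute value. State $s_1$ has one action, which gives no reward and leads to a uniform $z\in Z$. There, action $0$ has reward $1/2$ and action $\star$ has reward $1/2+\gamma$, where $\gamma=\frac1{16}\min\{1,k/m\}$.

For each $U\subseteq Z$ with $|U|\le k$, define a decoy by
$$
Q^U_1=\tfrac12,\qquad Q_2^U(z,0)=\tfrac12,\qquad Q_2^U(z,\star)=\tfrac14+\tfrac12\sum_{u\in U}\langle u,z\rangle .
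$$
The last value lies in $[5/8,7/8]$ for $z\in U$ and in $[1/8,3/8]$ otherwise. Counting subsets bounds $|\mathcal Q|$. Lemma A.1 with $q=O(k^2\log(kT))$ and $B=O(k)$ bounds the DEED.

Suppose $\star$ has not yet been played. Every fitted residual is then constant on the collected trajectories, so $\widehat{\mathcal Q}_t=\mathcal Q$. Under any weights, $Q^\star$ has weighted gap $\gamma$.

Let $U$ consist of the states of the $k$ heaviest chosen trajectories, or of all of them if fewer than $k$ are chosen. The weighted gap of $Q^U$ is at least $\frac18\min\{1,k/m\}=2\gamma$. So the rule selects a decoy.

A decoy plays $\star$ with probability at most $k/|Z|=1/(2T)$, and its regret is at least $\gamma/2$. With probability at least $1/2$, action $\star$ is never played and all $T$ rounds use decoys. The expected regret is thus at least $\gamma T/4$. ∎

## A.4. Proof of Proposition 3.6

Let $k=\lceil6\log(2T)\rceil$ and $\gamma=1/(10\sqrt m)$. State $s_1$ has actions $0,1,2$, with rewards $0,\frac12,\frac12+\gamma$. Actions 1 and 2 lead to a state where all rewards and all value functions vanish. Action 0 leads to a uniform $\sigma\in\{\pm1\}^k$, where actions $0$ and $\star$ have rewards $0$ and $1/4$. The policy $\pi_{\rm ref}$ always plays 0.

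For $i\le k$, the two decoys $Q^{i,\pm}$ have
$$
Q_1(s_1,\cdot)=(\tfrac14,\tfrac12,0),\qquad Q_2(\sigma,0)=0,\qquad Q_2(\sigma,\star)=(1\pm\sigma_i)/4 .
$$
All members of $\mathcal Q$ have the same backup, and Lemma A.1 bounds the DEED. Every decoy plays action 1 and has regret $\gamma$. All fitted residuals vanish on trajectories of decoys and of $\pi_{\rm ref}$.

On a reference trajectory, $\Gamma_{Q^\star}=\frac12+\gamma$ and $\Gamma_{Q^{i,\pm}}=\frac12\pm\sigma_i/4$. Let $\bar\sigma_i$ be the average of $\sigma_i$ over the $m$ fresh trajectories. A decoy is selected whenever $|\bar\sigma_i|\ge1/(2\sqrt m)$ for some $i$.

By the Paley–Zygmund inequality, each coordinate satisfies this with probability at least $3/16$. The coordinates are independent, so all of them fail with probability at most $(13/16)^k\le1/(2T)$. With probability at least $1/2$, every round uses a decoy. The expected regret is at least $\gamma T/2$. ∎

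# B. Proofs for Section 4

## B.1. Helper Lemmas

**Lemma B.1.**

*(a) Let $\xi_i$ be martingale differences with $|\xi_i|\le B$, and let $e_i$ be predictable. For a fixed range of indices, with probability at least $1-\delta$,*
$$
2\sum e_i\xi_i\le\tfrac12\sum e_i^2+4B^2\log(1/\delta).
$$

*(b) Let $X_i\in[0,B]$ be adapted, with conditional means $\mu_i$, and let $0<\eta<1$. For a fixed range of indices, with probability at least $1-2\delta$,*
$$
\Big|\sum(X_i-\mu_i)\Big|\le\eta\sum\mu_i+B\log(1/\delta)/\eta .
$$

Part (a) follows from Hoeffding's lemma. Part (b) is the Freedman-type inequality of Beygelzimer et al. (2011), with the conditional variance bounded by $B\mu_i$.

We apply these bounds with a union bound over rounds and over covers of the classes. At the scale fixed in Section 4, replacing a function by a nearby cover element changes each side by $O(1)$. The bounds therefore hold uniformly over the classes.

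We make the total failure probability at most $(2HT)^{-6}$ and call the complement the *good event*. Its failure contributes $O(1)$ to each expectation below.

We also use the following bound, which holds because $m_{i+l}\ge l$ for $l\le m$:
$$
\sum_{t:\,i\in W_t}\frac1{m_t}\le1+\log T\qquad\text{for every }i.\tag{4}
$$

## B.2. Confidence Sets

**Lemma B.2.** *On the good event, for every $t$, we have $Q^\star\in\widehat{\mathcal Q}_t$, and $\|\mathcal E_Q\|_t^2\le4\beta$ for all $Q\in\widehat{\mathcal Q}_t$.*

*Proof.* If a class contains the true regression function, the errors $e_i$ of a least-squares fit satisfy $\sum e_i^2\le2\sum e_i\xi_i$, where $\xi_i$ is the noise. Apply Lemma B.1(a) uniformly over pairs in $\mathcal Q\times\widetilde{\mathcal Q}$. This gives
$$
\sum_{i<t}\sum_h(\mathcal B^tQ-P^\star Q)_h(s_h^i,a_h^i)^2\le CH^2(n_{\mathcal Q}+n_{\widetilde{\mathcal Q}}).
$$
By (4), $\|f\|_t^2\le C\iota\sum_{i<t}f(\mathcal T^i)^2$ for every $f$. Cauchy–Schwarz over $h$ then gives
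$$
\Big\|\sum_h(\mathcal B^tQ-P^\star Q)_h\Big\|_t^2\le C\iota H^3(n_{\mathcal Q}+n_{\widetilde{\mathcal Q}}).
$$

For $f=\widehat R_t-R^\star$, the same least-squares argument and Assumption 2.1 give
$$
\sum_{i=2}^{t-1}\big(f(\mathcal T^i)-f(\mathcal T^{j(i)})\big)^2\le C\kappa^{-2}n_{\mathcal R}.
$$
For each fixed $f\in\mathcal R-R^\star$, the summands lie in $[0,4H^2]$. Their conditional means over the draws $j(i)$ add up to $\|f\|_t^2$. Lemma B.1(b) with $\eta=1/2$, applied uniformly over $\mathcal R$, yields
$$
\|\widehat R_t-R^\star\|_t^2\le C(\kappa^{-2}+H^2)n_{\mathcal R}\le C\kappa^{-2}n_{\mathcal R}.
$$

By (2), we conclude that $\|\widehat{\mathcal E}_Q^t-\mathcal E_Q\|_t\le\sqrt\beta$ for all $Q$. Since $\mathcal E_{Q^\star}=0$, both claims follow from the triangle inequality. ∎

## B.3. Control of the Residuals

For $t\ge2$, define
$$
\mathcal C_t=\{Q\in\mathcal Q:\|\mathcal E_Q\|_t^2\le13\beta\},\qquad
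\mathrm{err}_t(Q)=\mathbb E_{\pi^t}\mathcal E_Q-\frac1{m_t}\sum_{i\in W_t}\mathbb E_{\pi^i}\mathcal E_Q .
$$
The sets $\mathcal C_t$ decrease with $t$, and $\mathcal C_t$ is determined before $\mathcal T^t$ is drawn. Let $U_t=\sup_{Q\in\mathcal C_t}|\mathrm{err}_t(Q)|$.

**Lemma B.3.** $\mathbb E\sum_{t=2}^TU_t^2\le C\iota^2\beta D$.

*Proof.* **Step 1: a path through the comparisons.** Consider the sequence of indices
$$
j(2),\,2,\,j(3),\,3,\,\dots,\,j(T),\,T .
$$
The draws $j(t)$ are independent. By (4) and Lemma B.1(b), on the good event every index occurs at most $\mu=C\iota$ times.

Fix $t$ and a function $f$, and write $f_k=f(\mathcal T^k)$. Let $y_k$ be the sum of the terms of $\|f\|_t^2$ that involve index $k$, so that $\sum_ky_k=2\|f\|_t^2$.

Every step of the sequence before the step $j(t)\to t$ joins two members of $S_i=W_i\cup\{i\}$, for some $i<t$. Every pair of distinct members of $S_i$ appears in $\|f\|_t^2$ with weight at least $1/m_i$. Hence, for $k,l\in S_i$,
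$$
(f_k-f_l)^2\le\frac2{|S_i|}\sum_{o\in S_i}\big[(f_k-f_o)^2+(f_l-f_o)^2\big]\le2(y_k+y_l).
$$
Each index is an endpoint of a step at most $2\mu$ times. The squared increments of $f$ before the step $j(t)\to t$ therefore sum to at most $8\mu\|f\|_t^2$.

For $f=\mathcal E_Q$ with $Q\in\mathcal C_t$, this sum is at most $104\mu\beta$. We have $\mathcal E_Q\in\mathcal G$, and the sequence has fewer than $2T$ steps. Definition 2.3 gives
$$
\sum_{t=2}^T\sup_{Q\in\mathcal C_t}\big(\mathcal E_Q(\mathcal T^t)-\mathcal E_Q(\mathcal T^{j(t)})\big)^2\le2(104\mu+1)\beta D.\tag{5}
$$

**Step 2: from trajectories to policies.** For $t\ge2$ put
$$
u_t=\frac1{m_t}\sum_{j\in W_t}\sup_{Q\in\mathcal C_t}|\mathcal E_Q(\mathcal T^t)-\mathcal E_Q(\mathcal T^j)|.
$$
Let $\bar u_t$ be its conditional mean just before $\mathcal T^t$ is drawn, and set $u_1=\bar u_1=3H^2$. Jensen's inequality, (5) and $H^4\le\beta$ give $\mathbb E\sum_t(u_t^2+\bar u_t^2)\le C\iota\beta D$.

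For $i\ge2$ and $Q\in\mathcal C_i$, the average of $\mathcal E_Q(\mathcal T^j)$ over $j\in W_i$ is within $u_i$ of $\mathcal E_Q(\mathcal T^i)$ and within $\bar u_i$ of $\mathbb E_{\pi^i}\mathcal E_Q$. Thus $|\mathcal E_Q(\mathcal T^i)-\mathbb E_{\pi^i}\mathcal E_Q|\le u_i+\bar u_i$. This also holds for $i=1$ and every $Q$. Since the sets $\mathcal C_i$ decrease,
$$
U_t\le\bar u_t+\frac1{m_t}\sum_{i\in W_t}(u_i+\bar u_i).
$$
Square this, apply Jensen's inequality, and sum over $t$ using (4). ∎

Below we write $\Delta_t=J^\star-J(\pi^t)$.

## B.4. Proof of Theorem 4.1

Here $m=1$. Let $g_t=\mathbb E_{\pi^{t-1}}\Gamma_{Q^t}$ be the expected gap of $Q^t$ on a fresh trajectory of the previous policy.

**The expected gaps are small.** Apply (1) to $(Q^t,\pi^{t-1})$ and to $(Q^{t-1},\pi^t)$, and add. The policy values cancel, leaving
$$
g_t+\mathbb E_{\pi^t}\Gamma_{Q^{t-1}}=\mathrm{err}_t(Q^t)-\mathrm{err}_t(Q^{t-1}).
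$$
One round increases $\|\mathcal E_Q\|_t^2$ by at most $9H^4\le9\beta$. By Lemma B.2, both $Q^t$ and $Q^{t-1}$ lie in $\mathcal C_t$ on the good event. Gaps are nonnegative, so $0\le g_t\le2U_t$ there. Lemma B.3 gives
$$
\mathbb E\sum_{t=2}^Tg_t^2\le C\iota^2\beta D.\tag{6}
$$

**Regret forces an expected gap.** Condition on the history just before $\mathcal T^{t-1}$ is drawn. For $Q\in\mathcal Q$, let $A_Q$ be the event that $Q^t=Q$ and $Q^\star\in\widehat{\mathcal Q}_t$. With conditional probabilities and expectations, set
$$
p_Q=\Pr(A_Q),\qquad x_Q=\mathbb E\big[\Gamma_{Q^\star}(\mathcal T^{t-1})\mathbf 1_{A_Q}\big],\qquad X_t=\sum_Qx_Q .
$$
Clearly $x_Q\le H^2p_Q$. On $A_Q$, the selection rule gives $\Gamma_Q(\mathcal T^{t-1})\ge\Gamma_{Q^\star}(\mathcal T^{t-1})$. Hence $x_Q\le\mathbb E_{\pi^{t-1}}\Gamma_Q$, which is the value of $g_t$ on $A_Q$. The conditional mean of $g_t^2$ is therefore at least
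$$
\sum_Qp_Qx_Q^2\ \ge\ \frac1{H^2}\sum_Qx_Q^3\ \ge\ \frac{X_t^3}{H^2N^2}.
$$

By Lemma 3.1, $\Delta_{t-1}\le X_t+H^2\Pr(Q^\star\notin\widehat{\mathcal Q}_t)$, with the same conditioning. Take expectations, bound the last round by $H$, and apply Hölder's inequality:
$$
\mathbb E\,\mathrm{Regret}_T\le CH+T^{2/3}\Big(\mathbb E\sum_tX_t^3\Big)^{1/3}\le CH+T^{2/3}\Big(H^2N^2\,\mathbb E\sum_tg_t^2\Big)^{1/3}.
$$
Substituting (6) completes the proof. ∎

## B.5. Proof of Theorem 4.2

Define the window averages
$$
\widehat\Gamma_t(Q)=\frac1{m_t}\sum_{i\in W_t}\Gamma_Q(\mathcal T^i),\qquad
\overline\Gamma_t(Q)=\frac1{m_t}\sum_{i\in W_t}\mathbb E_{\pi^i}\Gamma_Q .
$$
Averaging (1) over the window gives
$$
\Delta_t=\overline\Gamma_t(Q^\star)-\overline\Gamma_t(Q^t)+\mathrm{err}_t(Q^t),\qquad
\overline\Gamma_t(Q^\star)=\frac1{m_t}\sum_{i\in W_t}\Delta_i.\tag{7}
$$

Let $\eta=1/(4(1+\log T))$. By Lemma B.1(b), on the good event, for all $t$ and $Q$,
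$$
|\widehat\Gamma_t(Q)-\overline\Gamma_t(Q)|\le\eta\overline\Gamma_t(Q)+\varepsilon_t,\qquad\varepsilon_t=\frac{CH^2n_{\mathcal Q}}{\eta m_t}.
$$
Since $Q^\star\in\widehat{\mathcal Q}_t$, we have $\widehat\Gamma_t(Q^t)\ge\widehat\Gamma_t(Q^\star)$. It follows that
$$
(1+\eta)\overline\Gamma_t(Q^t)\ge(1-\eta)\overline\Gamma_t(Q^\star)-2\varepsilon_t .
$$
Also $Q^t\in\mathcal C_t$. Substituting into (7) gives
$$
\Delta_t\le\frac{2\eta}{m_t}\sum_{i\in W_t}\Delta_i+2\varepsilon_t+U_t .
$$

Sum over $t\ge2$. By (4), the first term contributes at most half of $\mathrm{Regret}_T$. Moreover $\sum_t1/m_t\le C\iota T/m$. On the good event we obtain
$$
\mathrm{Regret}_T\le2H+C\iota^2H^2n_{\mathcal Q}T/m+2\sum_tU_t .
$$
Lemma B.3 and Cauchy–Schwarz give $\mathbb E\sum_tU_t\le C\iota\sqrt{\beta DT}$. ∎

# C. Linear MDPs

**Linear MDPs** A linear MDP has known features $\phi_h\in\mathbb R^d$ with $\|\phi_h\|\le1$. Its rewards are $\langle\phi_h,\theta_h^\star\rangle$ with $\|\theta^\star_h\|\le\sqrt d$. Its transitions are $\langle\phi_h,\mu_{h+1}(\cdot)\rangle$, where $\|\int f\,d\mu_{h+1}\|\le\sqrt d$ whenever $|f|\le1$.

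**Function Classes** We follow Appendix B of Mao et al. (2026). The return class consists of the functions $\sum_h\langle\phi_h,\theta_h\rangle$ with $\|\theta_h\|\le\sqrt d$. The value and backup classes consist of the tuples $(\langle\phi_h,w_h\rangle)_h$ with $\|w_h\|\le2H\sqrt d$. The *restricted* classes keep only the members with values in $[0,H]$.

## C.1. Proof of Proposition 4.3

The restricted classes satisfy Assumption 2.2. Indeed, the backup of a function with values in $[0,H]$ has values in $[0,H]$ and weights of norm at most $H\sqrt d$. Their log covering numbers are $\widetilde O(dH)$, so $\beta=\widetilde O(dH^4+dH/\kappa^2)$.

Lemma A.1 with $q=dH$, $\lambda=\beta$ and $c_0=9$ gives $D=\widetilde O(dH)$. The first term of Theorem 4.2 is then of the claimed order. The second is $\widetilde O(dH^3T/m)=\widetilde O(dH^{5/2}\sqrt T)$. ∎

## C.2. Proof of Theorem 3.3

Let $\zeta=10^{-5}$ and $d\ge10^6$. Below we fix an absolute constant $t_1\ge\zeta^{-2}$. We then set
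$$
\epsilon=\min\{\zeta^2/11,\ (242t_1)^{-1/2}\},\qquad t_0=\beta t_1\ge t_1 .
$$

**The instance.** State $s_1$ has one action, with no reward and with the first basis vector as its feature. The next state is a uniform pair $(\sigma,z)$, where $\sigma\in\{\pm1\}$ and $z\in\{\pm(d-3)^{-1/2}\}^{d-3}$.

The actions at step 2 are $a\in\{0,1\}$. The features are $\phi_2=\varphi/\sqrt d$, where
$$
\varphi((\sigma,z),a)=\big(\tfrac{\sqrt d}2,\ \tfrac\sigma2,\ 0,\ 0\big)+a\epsilon\big(0,\ -\tfrac14,\ \tfrac1{10},\ z\big).
$$
We write step-2 functions as $\langle\varphi,w\rangle$ with $w=(w_0,x,y,v)$. In these coordinates, value functions have $\|w\|\le4$ and return functions have $\|w\|\le1$.

The true parameter is $\theta^\star=(d^{-1/2},\frac14,\frac34,0)$. The reward is thus $\frac12+\frac\sigma8+\frac{a\epsilon}{80}$, and this is a linear MDP. Every use of action 0 costs $\epsilon/80$. Under $w$, the predicted advantage of action 1 over action 0 is
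$$
\epsilon\big(\ell(w)+\langle v,z\rangle\big),\qquad\ell(w)=-x/4+y/10.\tag{8}
$$

**The confidence set.** Terms from step 1 cancel in every comparison. At step 2 the backup target is zero, so the fitted backup vanishes on the data.

Let $\widehat\theta$ be the fitted return parameter in round $t$, and let $\widehat x$ be its second coordinate. Let $\varphi_i$ be the step-2 feature of round $i$, and let $\chi_i=(\sigma_i-\sigma_{i-1})/2$. The confidence constraint reads
$$
\sum_{i=2}^{t-1}\langle w-\widehat\theta,\varphi_i-\varphi_{i-1}\rangle^2=\sum_{i=2}^{t-1}\big((x-\widehat x)\chi_i+\nu_i\big)^2\le\beta.\tag{9}
$$
Here $|\nu_i|\le11\epsilon$, and $\nu_i=0$ unless round $i$ or round $i-1$ used action 1.

Suppose action 1 has been used at most $t_0$ times before round $t$. For $x=\widehat x$, the left side of (9) is then at most $242\epsilon^2t_0\le\beta$. So the confidence set contains every vector
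$$
w=(2/\sqrt d,\ \widehat x,\ y,\ v)\quad\text{with}\quad y^2+\|v\|^2\le16-\widehat x^2-4/d.\tag{10}
$$
These functions have values in $[0,2]$, so they also belong to the restricted class.

**A likely event.** Let $\xi_i$ be the label of round $i$ minus its mean, and let $w^t=(w_0^t,x^t,y^t,v^t)$ be the selected parameter. Consider two conditions:

1. For all $t\ge t_1$, we have $\sum_{i=2}^{t-1}\chi_i^2\ge t/4$ and $|\sum_{i=2}^{t-1}\chi_i\xi_i|\le\zeta^2t$.
2. For all $t\le T$, we have $\langle v^t,z_t\rangle<1/100$.

The $\chi_i^2$ are independent fair bits, and the $\chi_i\xi_i$ are martingale differences bounded by 1. By the Azuma–Hoeffding inequality, we can fix an absolute $t_1$, independent of $\epsilon$, such that condition 1 fails with probability at most $1/4$.

The vector $z_t$ is independent of $v^t$, and $\|v^t\|\le4$. So condition 2 fails with probability at most $Te^{-(d-3)/320000}$. This is at most $1/4$ when $d\ge C$ and $T\le e^{cd}$. From now on take $T\le e^{cd}$ and assume both conditions.

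**The coordinate $x$ is learned.** Let $t\ge t_1$ and put
$$
e_i=\langle\widehat\theta-\theta^\star,\varphi_i-\varphi_{i-1}\rangle=(\widehat x-\tfrac14)\chi_i+\nu_i',\qquad|\nu'_i|\le11\epsilon\le\zeta^2 .
$$
The link has slope $1/4$, so least squares gives
$$
\sum e_i^2\le8\sum e_i\xi_i\le8(2\zeta^2t+\zeta^2t).
$$
By the triangle inequality, $|\widehat x-\frac14|\sqrt t/2\le6\zeta\sqrt t$. Hence $|\widehat x-\frac14|\le12\zeta$.

If $t\ge t_0$, then $\beta\le\zeta^2t$, and (9) gives $|x-\widehat x|\le4\zeta$. Every $w$ in the confidence set then has $|x-\frac14|\le16\zeta$.

**Action 1 is followed by action 0.** Suppose $t\ge t_1$, the vectors (10) are in the confidence set, and round $t-1$ used action 1. By (8), RTPQ maximizes the positive part of $-\ell(w)-\langle v,z_{t-1}\rangle$.

In (10), take $y=0$ and let $v$ be antiparallel to $z_{t-1}$ with maximal length. This attains
$$
\widehat x/4+\sqrt{16-\widehat x^2-4/d}>4.05 .
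$$
Since $|\langle v^t,z_{t-1}\rangle|\le4$, the maximizer has $\ell(w^t)<-0.05$. By (8) and condition 2, round $t$ uses action 0.

**From round $t_0$ on, action 0 is followed by action 0.** Suppose $t\ge t_0$, the vectors (10) are in the confidence set, and round $t-1$ used action 0. RTPQ now maximizes the positive part of $\ell(w)+\langle v,z_{t-1}\rangle$.

In (10), take $(y,v)$ parallel to $(\frac1{10},z_{t-1})$ with maximal length. This attains
$$
-\widehat x/4+\sqrt{1.01\,(16-\widehat x^2-4/d)}>3.949 .
$$
The function $y\mapsto y/10+\sqrt{16-x^2-y^2}$ is decreasing for $y\ge1/2$. So any $w$ in the confidence set with $y\ge1/2$ attains at most
$$
-x/4+0.05+\sqrt{15.75-x^2}<3.9485 .
$$
Therefore $y^t<1/2$, and
$$
\ell(w^t)<-\tfrac1{16}+4\zeta+\tfrac1{20}<-\tfrac1{100}.
$$
By (8) and condition 2, round $t$ uses action 0.

**Conclusion.** By induction, action 1 is never used in a round $t\ge t_0$, so the vectors (10) remain in the confidence set throughout. From round $t_1$ on, no two consecutive rounds use action 1.

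With probability at least $1/2$, action 0 is thus used at least $\lfloor(T-t_1)/2\rfloor$ times. The expected regret equals $\epsilon/80$ times the expected number of uses of action 0. It is therefore at least $cT$ for $C\le T\le e^{cd}$. For larger $T$, apply this bound to the first $\lfloor e^{cd}\rfloor$ rounds. ∎
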